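# Growth of the Hypercubes in Input Convex Kolmogorov Arnold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies the hypercubes that an input convex Kolmogorov–Arnold network (ICKAN) passes from layer to layer and on which it lays its grids. We ask how large they must be when the network approximates a 1-Lipschitz convex function of $n$ variables within $\epsilon$, with no restriction on depth or width. With adapted grids and $n\ge3$, the shortest possible output interval has worst-case length of order exactly $\epsilon^{1-n/2}$, although the true range stays bounded. With uniform grids of $P$ cells and $n\ge2$, the lower bound gains a factor $\exp(c\,\epsilon^{-(n-1)/2}/P)$, and the piecewise-linear network is universal for a fixed $P$ if and only if $P\ge3$. We then show that input convex neural networks of path norm $B$ have the optimal approximation rate $B^{-2/(n-2)}$ for $n\ge3$.

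## 1 Introduction

Kolmogorov–Arnold networks (KANs) [12] approximate a function of several variables by composing layers of the form
$$(\psi(x))_k=\sum_j\Phi_{k,j}(x_j),$$
whose edges $\Phi_{k,j}$ are one-dimensional functions. An edge is stored on a grid, so a layer must know an interval containing each of its inputs. The P1-KAN of Warin [18] obtains these intervals by propagation: a layer receives a hypercube $G^l$, lays its grids on it, and returns the smallest hypercube $G^{l+1}$ containing $\psi(G^l)$. Deschatre and Warin [10] combined this rule with convex edges, non-decreasing after the first layer, to obtain the ICKAN. They proved that its piecewise-linear version is universal, with two cells per edge if the grids are adapted and with a growing number of cells if they are uniform.

The data need not fill the hypercubes. On $[0,1]^n$, the neurons $x_1$ and $-x_1$ receive the intervals $[0,1]$ and $[-1,0]$. Their sum vanishes but receives $[-1,1]$. Cancellations of this kind occur at every step of the universality proof in [10]. We therefore ask: *can an ICKAN approximate every convex function while its hypercubes stay comparable to the true ranges of its neurons, and if not, how fast must they grow?*

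In network verification, the same rule is called interval bound propagation. Exact bounds are impossible for some simple functions [13, 3]. Without sign constraints, however, every continuous function can be approximated by networks whose interval bounds are arbitrarily close to exact [2, 17]. For input convex neural networks (ICNNs) [1], universality was proved in [9], size estimates appear in [16], and depth lower bounds are known for exact representation [4] and for approximation [5, 6]. We know of no earlier result on the growth of the intervals of convex networks when depth and width are both free.

We answer the question for the two kinds of grid used in [10]:

- With adapted grids and $n\ge3$, the optimal growth is $\epsilon^{1-n/2}$. The lower bound holds for arbitrary convex edges and for smooth, strongly convex targets. The upper bound uses a new network, which solves an optimal stopping problem over the tangent planes of the target.
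- With uniform grids of fixed size, the growth is exponential in a power of $1/\epsilon$, already for $n=2$. Three cells per edge are nevertheless enough for universality of the piecewise-linear network, and two are not.

In Section 2, we describe the networks and state the results. In Section 3, we apply them to ICNNs with bounded path norm. The theorems are proved in Appendices A and B.

## 2 The hypercubes of an ICKAN

Throughout, $n\ge2$, $Q=[0,1]^n$, and $\mathcal F$ is the set of convex functions on $Q$ that are 1-Lipschitz for the Euclidean norm. The positive constants $c,C$ depend only on $n$, and $\epsilon$ is smaller than a threshold depending only on $n$. We write $u\vee t=\max(u,t)$ and $u^+=u\vee0$.

### 2.1 The ICKAN layers

A *node* is a convex function $u$ on $Q$ together with an interval $I_u=[\underline u,\bar u]\supset u(Q)$. We set $W(u)=\bar u-\underline u$. An ICKAN is built from two rules, and each hypercube $G^l$, $l\ge1$, is the product of the intervals of a layer.

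- **First layer.** $u=\sum_j\phi_j(x_j)$ with $\phi_j$ continuous and convex on $[0,1]$, and $I_u=u(Q)$.
- **Later layers.** $u=\sum_j\phi_j(u_j)$ with $\phi_j$ convex, non-decreasing and Lipschitz on $I_{u_j}$, and $I_u=\sum_j\phi_j(I_{u_j})$.

An identity edge preserves a node, so the $u_j$ may come from any earlier layers. We identify a network with its output node $K$.

In the P1-ICKAN, the edges are continuous and piecewise linear on a grid of $P$ cells. In the Cubic-ICKAN, they are $C^1$ and piecewise cubic. The grid on $I_u$ is either uniform or adapted, that is, freely chosen. The Cubic-ICKAN also truncates its neurons from below. This has no effect after the first layer, where the edges are monotone. On a first-layer node, we treat the truncation as an extra edge $s\mapsto s\vee t$.

### 2.2 A network built on a random walk

Let $(\ell_i)$ be finitely many affine minorants of $f$, and let $(\pi_{ij})$ be a symmetric stochastic matrix. We compute each affine function
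$$d_i=\sum_j\pi_{ij}\ell_j-\ell_i$$
as a single first-layer node, and define
$$u_i^0=0,\qquad u_i^{l+1}=\Big(\sum_j\pi_{ij}u_j^l+d_i\Big)^+,\qquad K=\operatorname{avg}_i\,(\ell_i+u_i^L).\tag{1}$$
The functions $V_i^l=\ell_i+u_i^l$ satisfy
$$V_i^{l+1}=\max\Big(\ell_i,\sum_j\pi_{ij}V_j^l\Big).\tag{2}$$
Thus $K(x)$ is the value of stopping a random walk optimally within $L$ steps, with reward $\ell_i(x)$ in state $i$.

The positive part does not lengthen an interval, and $\pi$ is doubly stochastic. Hence
$$W(K)\le\operatorname{avg}_iW(\ell_i)+L\operatorname{avg}_iW(d_i).\tag{3}$$
The length $W(d_i)$ is the $\ell^1$ norm of the *mean* change of slope in one step. We will choose a walk that explores the tangent planes quickly while its slope is almost a martingale.

### 2.3 Growth results

Set $L_\epsilon=\epsilon^{-n/2}$ if $n\ge3$, and $L_\epsilon=\epsilon^{-1}\log^2(1/\epsilon)$ if $n=2$.

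**Theorem 2.1.**

*(i) There is a $C^\infty$ function $f_\epsilon\in\mathcal F$, with $cI\le D^2f_\epsilon\le CI$, such that every ICKAN $K$ with $\|K-f_\epsilon\|_{L^1(Q)}\le\epsilon$ satisfies*
$$W(K)\ge c\,\epsilon^{1-n/2}.$$

*(ii) For every $f\in\mathcal F$, there is an adapted P1-ICKAN $K$ with $P=2$, at most $CL_\epsilon$ layers and at most $C\epsilon^{-n}$ neurons per layer, such that*
$$\|K-f\|_\infty\le\epsilon,\qquad W(K)\le C\epsilon L_\epsilon.$$
*The same holds for the adapted Cubic-ICKAN with $P=3$.*

For $n\ge3$ the bounds match, in every $L^q$ norm with $1\le q\le\infty$. The proof is in Appendix A. The next three theorems are proved in Appendix B.

**Theorem 2.2.** *Suppose that the grids are uniform with $P$ cells.*

*(i) Every P1-ICKAN or Cubic-ICKAN $K$ with $\|K-f_\epsilon\|_\infty\le\epsilon$ satisfies*
$$W(K)\ge c\,\epsilon^{1-n/2}\exp\big(c\,\epsilon^{-(n-1)/2}/P\big).$$

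*(ii) If $P\ge3$, then for every $f\in\mathcal F$ there is a P1-ICKAN $K$ with $\|K-f\|_\infty\le\epsilon$ and $W(K)\le C\epsilon L_\epsilon\exp(CL_\epsilon/P)$.*

The growth also affects the hidden intervals that carry the grids. We write $|u(Q)|$ for the length of the true range of $u$.

**Theorem 2.3.** *Every ICKAN $K$ with $\|K-f_\epsilon\|_\infty\le\epsilon$ contains a node $u$, feeding an edge that is not affine on $u(Q)$, for which $W(u)/|u(Q)|\ge c\,\epsilon^{1-n/2}$. For the networks of Theorem 2.2(i), this bound improves by the factor $\exp(c\,\epsilon^{-(n-1)/2}/P)$.*

**Theorem 2.4.** *Fix $P$. The P1-ICKANs with uniform grids of $P$ cells are dense in the continuous convex functions on $Q$, for the sup norm, if and only if $P\ge3$.*

**Remark 2.1.** The construction of [9, 10], applied to a maximum of $O(\epsilon^{-n/2})$ affine functions [7], gives $W(K)=O(\epsilon^{-n/2})$. For $n\ge3$, the network (1) gains a factor $\epsilon$ at the same order of depth.

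**Remark 2.2.** The growth comes from combining convex edges with the propagation rule. An unconstrained KAN can clip its output to the range of $f$. A convex network can instead change the rule. If $o$ is the centre of $Q$ and $M$ is the largest value of $u$ at a vertex, then $[2u(o)-M,M]$ contains $u(Q)$ and is at most twice as long. This costs $2^n+1$ extra evaluations of the network.

## 3 Application to norm-constrained ICNNs

An ICNN has hidden layers $y_{l+1}=\sigma(A_ly_l+B_lx+b_l)$, with $y_0=0$ and $A_l\ge0$ entrywise, and an output layer of the same form without $\sigma$. We allow any convex, non-decreasing, 1-Lipschitz activation, such as ReLU, softplus or CELU.

The path norm [15] is the sum, over all paths from an input coordinate to the output, of the product of the absolute weights. Biases are not counted. It bounds the Lipschitz constant of the network for the $\ell^\infty$ norm. Let $\mathcal N_B$ be the set of ICNNs of any depth and width with path norm at most $B$.

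**Corollary 3.1.** *For $n\ge3$ and $B$ large enough,*
$$cB^{-2/(n-2)}\le\sup_{f\in\mathcal F}\ \inf_{g\in\mathcal N_B}\|f-g\|_\infty\le CB^{-2/(n-2)}.$$
*The upper bound is attained with the ReLU activation.*

*Proof.* View each coordinate of $B_lx+b_l$ as a first-layer node. The ICNN is then an ICKAN, and by induction $W(g)$ is at most its path norm. The lower bound follows from Theorem 2.1(i). Conversely, (1) is a ReLU ICNN whose path norm is at most the right-hand side of (3). Appendix A.2 bounds this quantity by $C\epsilon^{1-n/2}$. ∎

In particular, no bound on the path norm, however large, is compatible with approximating all of $\mathcal F$ when $n\ge3$.

**Remark 3.1.** The functions $f_\epsilon$ are bounded in $C^2$. Shallow ReLU networks with signed weights and norm $B$ therefore approximate them within $CB^{-4/(n-1)}$ [19]. For $n\ge4$, the sign constraint has a polynomial cost that depth and width cannot remove.

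## 4 Conclusion

In dimension at least three, an accurate ICKAN cannot always have tight hypercubes. With adapted grids, the unavoidable loss has order exactly $\epsilon^{1-n/2}$. With uniform grids, keeping the loss polynomial in $1/\epsilon$ requires $P$ to be at least of order $\epsilon^{-(n-1)/2}/\log(1/\epsilon)$. This separates the two variants of [10] independently of their size. The statements are worst-case and do not concern the training algorithm.

Two gaps remain. For $n=2$ with adaptation, we only place the optimal length between a constant and $C\log^2(1/\epsilon)$. For uniform grids, the powers $(n-1)/2$ and $n/2$ inside the exponentials do not match.

## A Proof of Theorem 2.1

### A.1 The lower bound

We measure the small corners at which a convex function resembles the gauge of a simplex, and show that creating them uses up interval length. Testing against a simplex is an idea of [5, 6], and following simplicial faces through ReLU gates appears in [4]. Here we use many local tests at once and compare their total with the interval.

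**The test.** Let $\Sigma$ be a regular simplex with unit vertices $v_0,\dots,v_n$ summing to zero. Its gauge $S(x)=\max_k(-n\,v_k\cdot x)$ is $n$-Lipschitz and satisfies $S(x)\ge|x|$. It is linear on each simplex $\Sigma_k=\operatorname{conv}(0,v_j:j\ne k)$, whose centroid is $b_k=-v_k/(n+1)$. Define
$$J(g)=\frac{\sum_kg(v_k)}{n+1}-g(0),\qquad D_k(g)=\frac{g(0)+\sum_{j\ne k}g(v_j)}{n+1}-g(b_k),$$
$$e(g)=J(g)-2(n+1)\sum_kD_k(g).$$
The functional $e$ is linear, vanishes on affine functions, and has $e(S)=1$. Its coefficients at $0$ and at the $v_k$ are negative. Its coefficient at each $b_k$ is $2(n+1)$.

**Lemma A.1.** *Let $g$ be convex on a convex set containing the closed unit ball, with $e(g)>0$. Then $J=J(g)\ge e(g)$, and there is $q\in\mathbb R^n$ such that $\tilde g(x)=g(x)-g(0)-q\cdot x$ satisfies*
$$J(S-\tfrac12)\le\tilde g\le JS\ \text{ on }\Sigma,\qquad\tilde g(x)\ge\tfrac12J|x|\ \text{ for }x\notin\operatorname{int}\Sigma.\tag{4}$$

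*Proof.* Convexity gives $D_k(g)\ge0$. Hence $J\ge e(g)$ and $D_k(g)<J/(2(n+1))$. The numbers $g(v_k)-g(0)-J$ sum to zero, so they equal $q\cdot v_k$ for some $q$.

On $\Sigma_k$, the function $w=JS-\tilde g$ is concave and vanishes at the vertices, and $w(b_k)=D_k(g)$. For every $x\in\Sigma_k$ there is $y\in\Sigma_k$ with $b_k=(x+ny)/(n+1)$. Therefore $0\le w(x)\le(n+1)w(b_k)<J/2$.

In particular $\tilde g\ge J/2$ on $\partial\Sigma$. Since $\tilde g(0)=0$, convexity gives $\tilde g\ge JS/2$ outside $\operatorname{int}\Sigma$. ∎

If a convex $g$ depends on one coordinate only, then $\tilde g(x)+\tilde g(-x)=0$ along another axis, which contradicts (4). Thus $e(g)\le0$, and by linearity this holds for every separable convex function.

**Many tests.** Let $\Omega=[\frac14,\frac34]^n$, with centre $o$. Fix $\rho_0\in(0,\frac14]$ depending only on $n$; it is specified in Appendix B. Put $m=n(n+1)$ and $\Lambda=4m+2$. For small $h>0$, let $z_1,\dots,z_N$ be the points of $\Lambda h\mathbb Z^n$ such that $B(z_i,\Lambda h/2)\subset B(o,\rho_0)$. Then $c\le Nh^n\le C$. Define
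$$e_i(u)=e\big(u(z_i+h\,\cdot)\big),\qquad E(u)=\sum_{i=1}^Ne_i(u)^+.$$
The functional $E$ is sublinear, depends only on values in $\Omega$, and vanishes on first-layer nodes.

**Lemma A.2.** *Let $u$ be convex on $Q$. At most $C$ indices $i$ satisfy both $e_i(u)>0$ and $u(z_i+hb_k)=\min_Qu$ for some $k$.*

*Proof.* For such an index, apply Lemma A.1 to $g=u(z_i+h\,\cdot)$, and call $b$ the minimizing centroid. Since $S(b)=n/(n+1)$, we have $\tilde g(b)\ge0$, and $\Sigma$ contains the ball $B(b,1/m)$. For $x\in\Sigma$, minimality gives
$$q\cdot(b-x)\le\tilde g(x)-\tilde g(b)\le J.$$
Thus $a_i=-q/J$ satisfies $|a_i|\le m$. By (4), every minimizer $y\notin\operatorname{int}\Sigma$ of $g$ satisfies $|y|/2\le a_i\cdot y$.

Let $j$ be another such index, with minimizing centroid $b'$, and put $d=(z_j-z_i)/h$. Apply the last inequality for $i$ with $y=d+b'$, and for $j$ with $y=-d+b$. Adding gives
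$$|d|-1\le(a_i-a_j)\cdot d+2m.$$
As $|d|\ge4m+2$, we obtain $|a_i-a_j|\ge\frac12$. A ball of radius $m$ contains at most $C$ points separated in this way. ∎

The function $t\mapsto e_i(u\vee t)^+$ is continuous and piecewise affine, with slope at most $2(n+1)^2$. Away from breakpoints, its slope is positive only if $e_i(u\vee t)>0$ and $u(z_i+hb_k)<t$ for some $k$. By Lemma A.2 applied to $u\vee t$, this happens for at most $C$ indices. Integrating in $t$ gives a constant $C_1$ such that
$$E(u\vee t)\le E(u)+C_1\big(t-\min_\Omega u\big)^+.\tag{5}$$

**The invariant.** For a node $u$, set
$$M(u)=\max_\Omega u,\qquad\Delta(u)=3\bar u+\underline u-4M(u).$$
The functional $\Delta$ is superadditive, positively homogeneous, and unchanged when a constant is added to the node.

**Lemma A.3.** *Every node of an ICKAN satisfies $E(u)\le C_1\Delta(u)\le3C_1W(u)$.*

*Proof.* The second inequality follows from $M(u)\ge\underline u$. We prove the first by induction.

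If $x\in\Omega$ and $x^*\in Q$, then $x=\frac14x^*+\frac34y$ with $y\in Q$. Hence every continuous convex $u$ satisfies
$$M(u)\le\tfrac14\min_Qu+\tfrac34\max_Qu.\tag{6}$$
A first-layer node therefore has $\Delta(u)\ge0=E(u)$.

Suppose that the inequality holds for $u$. For $t\in I_u$, give $u\vee t$ the interval $[t,\bar u]$. Then
$$\Delta(u\vee t)=\begin{cases}\Delta(u)+t-\underline u&\text{if }t<M(u),\\3(\bar u-t)&\text{if }t\ge M(u).\end{cases}\tag{7}$$
In the first case, (5) proves the inequality for $u\vee t$. In the second, $E(u\vee t)=0$.

Every edge leaving $u$ can be written
$$\phi(s)=\beta+\alpha s+\int_{\operatorname{int}I_u}(s\vee t)\,\phi''(dt),\tag{8}$$
where $\alpha\ge0$ and $\phi''$ is a finite non-negative measure. This formula represents both the function $\phi(u)$ and the endpoints of its interval. Since $E$ is sublinear and $\Delta$ is superlinear, the inequality passes to $\phi(u)$, and then to sums. ∎

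**The target.** The convex function $\max(|x|^2,1+S(x))$ equals $1+S$ on $\Sigma$ and equals $|x|^2$ for $|x|\ge n+1$. Convolve it with an even smooth density of small support, and subtract the second moment of that density. Then take a convex combination that gives a small weight to $|x|^2$. We obtain $\varphi=|x|^2+\chi$, where $\chi$ is smooth and supported in $B(0,n+2)$, with $D^2\varphi\ge cI$ and $e(\varphi)>0$. Set
$$f(x)=c_0\Big(|x|^2+h^2\sum_{i=1}^N\chi\Big(\frac{x-z_i}h\Big)\Big).$$
The supports are disjoint, so $cI\le D^2f\le CI$, and $f\in\mathcal F$ for a small constant $c_0$. On $B(0,2)$, the function $h^{-2}f(z_i+h\,\cdot)$ equals $c_0\varphi$ plus an affine function.

For convex functions on an open ball, $L^1$ convergence implies locally uniform convergence. Hence there is $\eta>0$ such that every convex $g$ with $\|g-c_0\varphi\|_{L^1(B(0,2))}\le\eta$ has $e(g)\ge c_0e(\varphi)/2$.

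Take $h=C\sqrt\epsilon$ with $C$ large enough that $\epsilon\le\eta Nh^{n+2}/2$, and let $f_\epsilon=f$. If $\|K-f_\epsilon\|_{L^1(Q)}\le\epsilon$, at least half of the balls $B(z_i,2h)$ carry an error at most $\eta h^{n+2}$. Each of these has $e_i(K)\ge ch^2$, so
$$E(K)\ge cNh^2\ge c\,\epsilon^{1-n/2}.\tag{9}$$
Lemma A.3 now proves Theorem 2.1(i). ∎

### A.2 The upper bound

The walk below discretizes a diffusion governed by the Hessian of a convex function, of the kind found in linearized Monge–Ampère theory [8] and mirror Langevin sampling [20]. Its error is estimated by an energy argument of Nash type.

**The tangent planes.** Extend $f$ to $\mathbb R^n$ by $x\mapsto\min_{y\in Q}(f(y)+|x-y|)$, which is convex and 1-Lipschitz. Let $y(z)$ minimize $f(y)+|y-z|^2/2$, and put $p(z)=z-y(z)$. By [14], $p(z)\in\partial f(y(z))$, and $p$ is the 1-Lipschitz gradient of a convex function. In particular $|p|\le1$. Define
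$$\ell_z(x)=f(y(z))+p(z)\cdot(x-y(z)),\qquad z\in Z=[-1,2]^n.$$
For $x\in Q$, choose $\xi\in\partial f(x)$ and put $z_x=x+\xi\in Z$. The two subgradient inequalities and $a\cdot b\le|a+b|^2/4$ give
$$0\le f(x)-\ell_z(x)\le(\xi-p(z))\cdot(x-y(z))\le\tfrac14|z-z_x|^2.\tag{10}$$

**The walk.** Let $\delta=4^{-j_0}$ with $j_0\ge1$ an integer. The matrix $H=Dp+\delta I$ is symmetric and satisfies $\delta I\le H\le2I$ almost everywhere. For $r\in L^2(Z)$, the Lax–Milgram theorem gives a unique $v=Rr\in H^1(Z)$ such that
$$\int_Zvw+\delta\int_ZH^{-1}\nabla v\cdot\nabla w=\int_Zrw\qquad\text{for all }w\in H^1(Z).\tag{11}$$
The operator $R$ is self-adjoint and $R1=1$. Testing with the negative part of $v$ shows that $R$ preserves non-negativity. It is therefore a contraction for the $L^\infty$ and $L^1$ norms.

The gradient of $\tilde p_k(z)=p_k(z)+\delta z_k$ is the $k$-th column of $H$. For bounded $r$, taking $w=\tilde p_k$ in (11) gives
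$$\int_Z(\tilde p_k-R\tilde p_k)\,r=\int_Z\tilde p_k\,(r-Rr)=\delta\int_Z\partial_k(Rr)\le C\delta\|r\|_\infty,$$
because the last integral is a boundary term. Hence $\|Rp-p\|_1\le C\delta$.

Partition $Z$ into cubes $Z_i$ of side $\delta$, and let $\Pi$ be averaging on these cubes. On piecewise constant functions, $\Pi R$ is a symmetric stochastic matrix $\pi$. Let $\ell_i$ be the average of $\ell_z$ over $Z_i$. The slopes of the $d_i$ are then the values of $\Pi R\Pi p-\Pi p$, and
$$\|\Pi R\Pi p-\Pi p\|_1\le\|\Pi p-p\|_1+\|Rp-p\|_1\le C\delta.$$
The right-hand side of (3) is therefore at most $\sqrt n+C\delta L$.

**The error.** Fix $x\in Q$. Let $r_l$ equal $f(x)-V_i^l(x)$ on $Z_i$, and put $a_l=\|r_l\|_2$. By (2) and (10),
$$r_{l+1}=\min(r_0,\Pi Rr_l),\qquad0\le r_l(z)\le C(|z-z_x|+\delta)^2,$$
and $0\le f(x)-K(x)\le a_L$. With $v=Rr_l$, we have $a_{l+1}\le\|v\|_2$. Taking $w=v$ in (11) then gives
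$$a_l^2-a_{l+1}^2\ge\|r_l-v\|_2^2+\delta\|\nabla v\|_2^2.\tag{12}$$

For $\sqrt\delta\le\rho\le1$, let $B=Z\cap B(z_x,\rho)$. Set $\Gamma(\rho)=\rho^{2-n}$ if $n\ge3$, and $\Gamma(\rho)=1+\log(1/\rho)$ if $n=2$. Write $v_Z$ and $v_B$ for the means of $v$ on $Z$ and $B$. Since $Z$ is convex, [11, Lemma 7.16] gives, almost everywhere,
$$|v(z)-v_Z|\le C\int_Z|z-z'|^{1-n}|\nabla v(z')|\,dz'.$$
The average of the kernel over $z\in B$ is at most $C(\rho+|z'-z_x|)^{1-n}$, whose squared $L^2(Z)$ norm is at most $C\Gamma(\rho)$. Thus $|v_B-v_Z|^2\le C\Gamma(\rho)\|\nabla v\|_2^2$. Together with the Poincaré inequality, this gives
$$\|v\|_2^2\le C\Gamma(\rho)\|\nabla v\|_2^2+C\rho^{-n}\int_Bv^2.$$

On $B$ we have $r_l\le C\rho^2$, so the last term is at most $C\rho^{-n}\|r_l-v\|_2^2+C\rho^4$. Moreover $\rho^{-n}\le\Gamma(\rho)/\delta$. Using (12) and $a_l\le\|v\|_2+\|r_l-v\|_2$, we obtain
$$a_l^2\le\frac{C\Gamma(\rho)}\delta\,(a_l^2-a_{l+1}^2)+C_*\rho^4,$$
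where the constant $C_*$ is chosen so that also $a_0^2\le2C_*$.

The sequence $(a_l)$ is non-increasing. As long as $a_l^2>2C_*\rho^4$, each step multiplies $a_l^2$ by at most $1-c\delta/\Gamma(\rho)$. Passing from $2C_*(2\rho)^4$ to $2C_*\rho^4$ thus takes at most $C\Gamma(\rho)/\delta$ steps. Apply this with $\rho=2^{-1},\dots,2^{-j_0}$. Uniformly in $x$, we get $a_L\le C\delta$ for
$$L=\Big\lceil\frac C\delta\sum_{j=1}^{j_0}\Gamma(2^{-j})\Big\rceil\le CL_\delta.$$
Choosing $\delta$ to be a small multiple of $\epsilon$ gives $\|K-f\|_\infty\le\epsilon/2$ and $W(K)\le C\epsilon L_\epsilon$.

**The grids.** Take as neurons the arguments of the positive parts in (1), and carry the affine nodes by identity edges. This uses at most $C\delta^{-n}$ neurons per layer. Every edge is affine or has a single knot at $0$, so adapted grids with $P=2$ suffice.

For the Cubic-ICKAN, replace $s^+$ on $[-\eta,\eta]$ by $(s+\eta)^2/(4\eta)$. The new edge is $C^1$, convex, non-decreasing and 1-Lipschitz, and it has three pieces. Inequality (3) still holds and $K$ changes by at most $L\eta/4$. We take $\eta=\epsilon/L$. ∎

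## B Proof of Theorems 2.2, 2.3 and 2.4

We keep the notation of Appendix A.1.

### B.1 Proof of Theorem 2.2

**A linear measure of size.** For $z\in\Omega$, let $\omega_y(z)$, $y\in\{0,1\}^n$, be the weights of multilinear interpolation on $Q$. They are at least $4^{-n}$. Set
$$s_z(u)=\sum_y\omega_y(z)u(y)-u(z).$$
This functional is linear, vanishes on affine functions, and is non-negative on convex functions.

Subtract from a convex $u$ a supporting affine function at $z$. Then $0\le u\le4^ns_z(u)$ on $Q$, so the subgradients of $u$ on $\Omega$ have norm at most $Cs_z(u)$. The same normalization shows that
$$s_{z'}(u)\le\max_y\frac{\omega_y(z')}{\omega_y(z)}\,s_z(u),\qquad z,z'\in\Omega.\tag{13}$$
We fix $\rho_0$ so that this ratio is at most $4/3$ on $B(o,\rho_0)$, and write $s_i=s_{z_i+hb_0}$.

Suppose that $e_i(u)>0$, and take $J_i,q_i$ from Lemma A.1. If $|hp-q_i|<J_i/2$, then (4) shows that all minimizers of $u(x)-p\cdot x$ on $Q$ lie in $z_i+h\Sigma$. The open balls $B(q_i/h,J_i/(2h))$ are therefore disjoint and consist of subgradients of $u$ on $\Omega$. Comparing volumes, as in Alexandrov's classical argument, gives
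$$\sum_i\big(e_i(u)^+\big)^n\le\big(Ch\,s_j(u)\big)^n\qquad\text{for every }j.\tag{14}$$

For $A\subset\{1,\dots,N\}$, define
$$E_A=\sum_{i\in A}e_i^+,\qquad\sigma_A=N^{-1/4}|A|^{-3/4}\sum_{i\in A}s_i,\qquad\sigma_\emptyset=0.$$
On convex functions, $\sigma_A$ increases with $A$. Indeed, adding an index to a set of size $k$ multiplies the sum by at least $1+\frac3{4k}\ge(1+\frac1k)^{3/4}$.

Put $\theta=(|A|/N)^{1/4}$. For non-empty $A$, the mean of $s_j$ over $A$ is $\sigma_A/\theta$. Using (14), Hölder's inequality, $N^{-1/n}\le Ch$ and $n\ge2$, we get
$$E_A(u)\le C\theta Nh^2\sigma_A(u),\qquad\max_ie_i(u)^+\le\frac{Ch}\theta\,\sigma_A(u).\tag{15}$$

Fix $\tau\in(0,1]$ and let $\lambda_k=C_2(\tau Nh^2+kh/\tau)$, where $C_2$ is large and depends only on $n$.

**Lemma B.1.** *Let $r\ge0$ and suppose that $E_A(u)\le\lambda_k\sigma_A(u)+r$ for all $A$. Then, for all $A$ and $t$,*
$$E_A(u\vee t)\le\lambda_{k+1}\sigma_A(u\vee t)+r\,\mathbf 1_{t<M(u)}.$$

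*Proof.* If $t\ge M(u)$, the left-hand side vanishes. If $\theta\le\tau$, use the first inequality of (15).

Otherwise, let $A'$ consist of the $i\in A$ for which $u(z_i+hb_l)\ge t$ for all $l$. For these indices, the signs of the coefficients give $e_i(u\vee t)\le e_i(u)$ and $s_i(u)\le s_i(u\vee t)$. Hence
$$E_{A'}(u\vee t)\le\lambda_k\sigma_{A'}(u)+r\le\lambda_k\sigma_A(u\vee t)+r.$$
By Lemma A.2, at most $C$ indices of $A\setminus A'$ have $e_i(u\vee t)>0$. By (15), each contributes at most $Ch\,\sigma_A(u\vee t)/\tau$. ∎

**Lemma B.2.** *Let $\gamma=1+\frac1{12P}$. Every node of a P1-ICKAN or Cubic-ICKAN with uniform grids satisfies, for all $A$ and all integers $k\ge0$,*
$$E_A(u)\le\lambda_k\sigma_A(u)+C_1\gamma^{-k}\Delta(u).$$

*Proof.* The case $k=0$ follows from Lemma A.3, which also gives $\Delta\ge0$. For $k\ge1$ we use induction on the network. First-layer nodes have $E=0$, and their truncations are covered by Lemma B.1 with $r=0$. The inequality is preserved by non-negative combinations. By (8), it remains to treat $w=\int(u\vee t)\,\phi''(dt)$.

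On a uniform grid,
$$\int\operatorname{dist}(t,\partial I_u)\,\phi''(dt)\ge\frac{W(u)}{4P}\,\phi''(\operatorname{int}I_u).\tag{16}$$
For a P1 edge, this holds because $\phi''$ is carried by the interior knots. For a cubic edge, $\phi''$ has an affine density on each cell. The distance to the boundary of a cell is symmetric about its midpoint, so its mean under such a density is a quarter of the cell length. This gives (16) again.

Let $\mu=\phi''(\{t<M(u)\})$. From (7), (16) and $W(u)\ge\Delta(u)/3$,
$$\Delta(w)\ge\int\Delta(u\vee t)\,\phi''(dt)\ge\mu\Delta(u)+\mu\frac{W(u)}{4P}\ge\gamma\mu\Delta(u).$$
Apply Lemma B.1 to the inequality for $u$ at level $k-1$, and integrate:
$$E_A(w)\le\lambda_k\sigma_A(w)+C_1\gamma^{1-k}\mu\Delta(u)\le\lambda_k\sigma_A(w)+C_1\gamma^{-k}\Delta(w).\qquad∎$$

Take $A=\{1,\dots,N\}$, for which $\sigma_A\le\frac43s_o$, and $k+1=\lfloor\tau^2Nh\rfloor$. Since $\log\gamma\ge1/(13P)$, the two lemmas give, for every node $u$ of such a network and every $t\in I_u$,
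$$E(u\vee t)\le C\tau Nh^2s_o(u\vee t)+C\exp\Big(-\frac{\tau^2Nh}{13P}\Big)W(u).\tag{17}$$
When $\tau^2Nh<1$, this follows directly from Lemma A.3.

**Proof of (i).** Apply (17) with $u=K$ and $t=\underline K$. We have $s_o(K)\le C$, and $E(K)\ge cNh^2$ by (9). For a small constant $\tau$, the first term on the right is at most $E(K)/2$. The result follows because $Nh\ge c\,\epsilon^{-(n-1)/2}$.

**Proof of (ii).** We move the knots by adding nodes that vanish identically. The sum $\zeta$ of the first-layer nodes $x_1$ and $-x_1$ is zero and has interval $[-1,1]$. The point $1-2/P>0$ is a knot of this interval, so $\frac P2(\zeta-1+2/P)^+$ is a zero node with interval $[0,1]$. Non-negative combinations give zero nodes with any interval $[-\alpha,\beta]$, $0\le\alpha\le\beta$.

Suppose that we need $u^+$ and that $\underline u<0<\bar u$; otherwise the edge is affine. Put $\kappa=W(u)/(P-2)$. Choose $\alpha\in[0,\kappa)$ such that $\underline u-\alpha$ is an integer multiple of $\kappa$, and add the zero node with interval $[-\alpha,2\kappa-\alpha]$. The new interval has length $P\kappa$, and $0$ is one of its uniform knots.

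We can thus compute $u^+$ exactly, with an interval of length at most $W(u)+2\kappa\le(1+6/P)W(u)$. Doing so throughout (1) leaves the function $K$ unchanged and multiplies the bound (3) by at most $e^{6L/P}$. ∎

### B.2 Proof of Theorem 2.3

Call $(u,t)$ *active* if $u$ feeds an edge $\phi$ of the network, $t\in\operatorname{supp}\phi''$, and $\min_\Omega u<t<M(u)$. Such an edge is not affine on $u(Q)$.

By (9) and $s_o(K)\le C$, we have $E(K)>\Theta s_o(K)$ with $\Theta=cNh^2$. We claim that some active pair satisfies
$$E(u\vee t)>\Theta\,s_o(u\vee t).\tag{18}$$
Suppose not. We show by induction that $E\le\Theta s_o$ on every node, which is a contradiction. It holds on the first layer. Assume it for $u$. If $t\le\min_\Omega u$, passing to $u\vee t$ leaves $E$ unchanged and does not decrease $s_o$. If $t\ge M(u)$, then $E(u\vee t)=0$. The remaining $t\in\operatorname{supp}\phi''$ give active pairs. Formula (8) and summation complete the induction.

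For the pair in (18), choose $y\in\Omega$ with $u(y)=t$. The function $u\vee t$ is minimal at $y$, so (6) and (13) give
$$0<|u(Q)|\le4\big(\max_Qu-t\big)\le Cs_y(u\vee t)\le Cs_o(u\vee t).\tag{19}$$
By Lemma A.3, $W(u)\ge W(u\vee t)\ge cE(u\vee t)\ge cNh^2|u(Q)|$.

For uniform grids, (17) with a small constant $\tau$, together with (18) and (19), gives
$$W(u)\ge cNh^2\exp(cNh/P)\,|u(Q)|.\tag{20}$$
This proves the theorem. ∎

### B.3 Proof of Theorem 2.4

For $P\ge3$, density follows from Theorem 2.2(ii) by scaling, since Lipschitz convex functions are dense in the continuous convex functions on $Q$.

Let $P\le2$. The only possible interior knot is the midpoint of an interval. Define
$$X(u)=\tfrac12(\underline u+\bar u)-u(o),$$
which is additive and positively homogeneous on nodes. On the first layer, $X\ge0$, because $o$ is the midpoint of a minimizer and its reflection through $o$. If $X(u)\ge0$ and $t$ is the midpoint of $I_u$, then $u(o)\le t$, so $X(u\vee t)=W(u\vee t)/2$. By induction, $X\ge0$ on every node.

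Expanding the affine parts of the edges, we can write each node as $u=v+w$. Here $v$ is a sum of first-layer nodes, and $w$ is a non-negative combination of nodes truncated at their midpoints. Hence $W(w)=2X(w)\le2X(u)$.

Suppose that $\|K-f_\epsilon\|_\infty\le\epsilon$, and take the active pair $(u,t)$ of (18). Since $t$ is the midpoint of $I_u$, we have $X(u)=t-u(o)\le|u(Q)|$. The function $v$ is separable, so it can be recomputed as one first-layer node with interval $v(Q)$. Adding $w$ gives a node $u'$ of a uniform network that equals $u$ as a function and satisfies
$$W(u')=|v(Q)|+W(w)\le|u(Q)|+2W(w)\le5|u(Q)|.$$

Inequalities (18) and (19) depend only on the function $u$, so (20) also holds for $u'$. Since $Nh^2\ge c$ and $Nh\to\infty$ as $\epsilon\to0$, this is impossible for small $\epsilon$. For such $\epsilon$, no network with $P\le2$ is within $\epsilon$ of $f_\epsilon$. ∎
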